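# A Single-Potential Analysis of Stochastic First-Order Algorithms for Constrained Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main convergence theorem of Im and Grigas (2023), which concerns distributionally robust feasibility problems with $m$ constraints and $\chi^2$-divergence sets. The proof follows one scalar potential: the usual mirror descent Lyapunov function, penalized and then maximized over the comparator. A one-step inequality for this potential covers both $\epsilon$-stochastic mirror descent and bandit mirror descent, including the dependence between them. No auxiliary run of mirror descent is needed, and the only concentration tools are Hoeffding's lemma and Markov's inequality. The algorithm, step sizes, and error bound are unchanged, and the coefficient $4m$ in the failure probability improves to $m+1$.

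**Key words:** distributionally robust optimization, stochastic mirror descent, high-probability convergence

## 1. Introduction

Distributionally robust optimization (DRO) protects a decision against errors in the distribution used to model it. Applications with fairness or risk requirements impose several such constraints at once, each involving a large data set. This calls for algorithms that read only a few samples per iteration and succeed on all constraints with high probability.

The distributionally robust feasibility (DRF) problem asks for $x\in X$ such that

$$
\max_{p^i\in\mathcal P^i}\ (p^i)^\top \mathbf F^i(x)\le 0,\qquad i=1,\dots,m, \tag{1}
$$

where $\mathbf F^i=(F^i_1,\dots,F^i_n)$ lists the losses of constraint $i$ in $n$ scenarios and $\mathcal P^i$ is an ambiguity set. Im and Grigas (2023) update $x$ by $\epsilon$-stochastic mirror descent ($\epsilon$-SMD) and each $p^i$ by bandit mirror descent (BMD). Their main result, Theorem 5, bounds the combined regret after $T$ iterations by $O(\ln T/\sqrt T)$ plus a sampling tolerance, with high probability.

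Their proof starts from a light-tail analysis of mirror descent, with separate tail estimates for squared gradient norms and for a martingale. It extends that analysis to approximate subgradients, conditions on a sampling event, and assembles the parts through a meta-theorem. This paper gives a direct proof. Its contributions are the following.

1. We bound the regret of stochastic mirror descent through a single recursion (Proposition 1). The main theorem follows, with its original error bound, by substituting the constants of the two methods (Theorem 1).

2. The same recursion handles the interaction between the methods. The original argument proves a tail bound for a fixed comparator and then substitutes the best comparator in hindsight. This is valid against a deterministic opposing sequence. In the coupled algorithm, however, that comparator depends on the gradient noise, as does the sampling event. Our proof neither fixes the comparator nor conditions on the event.

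3. We obtain a smaller failure probability, and we require accurate sampling only at the iterates rather than on all of $X$.

### 1.1. Related Work

Ho-Nguyen and Kılınç-Karzan (2018) reduce robust feasibility to weighted regret bounds, and Namkoong and Duchi (2016) develop BMD for divergence-based ambiguity sets. The algorithm studied here, its step sizes, and its gradient and diameter estimates are those of Im and Grigas (2023).

The standard way to handle a random comparator is the *ghost iterate* technique of Nemirovski et al. (2009, Section 3); see also Rakhlin and Sridharan (2017) and Neu and Okolo (2024). One runs a second copy of mirror descent on the gradient noise and splits the regret into three parts. Two are controlled by the regret bounds of the two runs, and the third by a martingale inequality. Zhang et al. (2023) combine this technique with the Hoeffding–Azuma inequality for group DRO. Nguyen et al. (2024, Appendix E) extend their argument to varying step sizes, and Bai et al. (2025) give a time-uniform bound. These papers study other algorithms, but adapting their argument is the shortest earlier route to Theorem 1 that we know.

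Our recursion replaces the second run, the two regret bounds, and the three-part decomposition. We retain the underlying idea of pairing the noise with a point determined by the past. Here that point is simply the maximizer of the potential. The gain over ghost iterates is in the structure of the proof, and the rate is the same.

The ingredients of the potential also have precedents. Smoothing a maximum by a strongly convex penalty is the device of Nesterov (2005), and Pinelis (1994) uses smooth potentials to bound vector-valued martingales. Liu et al. (2023) analyze stochastic mirror descent through a step-by-step bound on a moment generating function, with a fixed optimum as comparator. We apply the smoothing to the entire mirror descent Lyapunov function, so that one such bound covers all comparators.

### 1.2. Notation

We write $[n]=\{1,\dots,n\}$. The $r$-th coordinate of $p$ is $p^{(r)}$, the $r$-th unit vector is $e_r$, and the all-ones vector is $\mathbf 1$. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$. The Bregman distance of a differentiable function $\psi$ is $B_\psi(u,v)=\psi(u)-\psi(v)-\nabla\psi(v)^\top(u-v)$. Numbered results of Im and Grigas refer to the arXiv version.

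## 2. Stochastic Mirror Descent for DRF

This section defines the regrets of interest and states a general bound for them. Both proofs of the paper are given in full in the Appendix.

### 2.1. Saddle Point Problem and Weighted Regret

Let $X\subseteq\mathbb R^d$ be closed and convex. Let $\psi_x$ be differentiable and 1-strongly convex on $X$ for a norm $\|\cdot\|$, with $0<D_x:=\max_{x,y\in X}B_{\psi_x}(x,y)<\infty$. In particular, $X$ is compact. Each $F^i_r$ is convex and satisfies $|F^i_r|\le M^i$ on $X$. It is also $G$-Lipschitz, in the sense used by Im and Grigas that the subgradients supplied to the algorithm have dual norm at most $G$. The constants $G$ and $M^i$ are positive, and each $\mathcal P^i\subseteq\mathbb R^n_+$ is compact and convex.

Set $\phi(x,p)=\max_{i\in[m]}(p^i)^\top\mathbf F^i(x)$ and $\mathcal P=\mathcal P^1\times\dots\times\mathcal P^m$. For iterates $\{x_t,p_t\}_{t=1}^T$ and weights $\theta_t=t^{-1/2}/\sum_{s=1}^T s^{-1/2}$, define

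$$
\begin{aligned}
\epsilon^\bullet&=\max_{u\in X}\sum_{t=1}^T\theta_t\big(\phi(x_t,p_t)-\phi(u,p_t)\big),\\
\epsilon^i&=\max_{u\in\mathcal P^i}\sum_{t=1}^T\theta_t\,(u-p^i_t)^\top\mathbf F^i(x_t),
\qquad \epsilon^\circ=\max_{i\in[m]}\epsilon^i .
\end{aligned}
$$

By convexity, the average $\bar x=\sum_t\theta_tx_t$ satisfies

$$
\max_{p\in\mathcal P}\phi(\bar x,p)\ \le\ \sum_{t=1}^T\theta_t\phi(x_t,p_t)+\epsilon^\circ\ \le\ \min_{x\in X}\max_{p\in\mathcal P}\phi(x,p)+\epsilon^\bullet+\epsilon^\circ .
$$

Thus, if (1) is feasible, $\bar x$ violates no constraint by more than $\epsilon^\bullet+\epsilon^\circ$.

### 2.2. High-Probability Convergence of Stochastic Mirror Descent

Let $Z$ be a compact convex subset of a finite-dimensional normed space. Let $\psi$ be differentiable and 1-strongly convex on $Z$, and let $D>0$ bound its Bregman distance $B$, so that

$$
\tfrac12\|u-v\|^2\le B(u,v)\le D\qquad\text{for all }u,v\in Z. \tag{2}
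$$

**Proposition 1.** *Let $L>0$, $\Omega\ge1$, $T\ge2$, and $z_1\in Z$. Let $\{\mathcal F_t\}$ be a filtration, let $g_t$ be $\mathcal F_{t+1}$-measurable with $\|g_t\|_*\le L$, and set $h_t=\mathbb E[g_t\mid\mathcal F_t]$. Suppose that, for $t\in[T]$,*

$$
z_{t+1}=\operatorname*{argmin}_{z\in Z}\big\{\alpha_t g_t^\top z+B(z,z_t)\big\},\qquad \alpha_t=\frac1L\sqrt{\frac{D}{\Omega t}} . \tag{3}
$$

*Then, with probability at least $1-e^{-\Omega}$,*

$$
\max_{u\in Z}\sum_{t=1}^T\theta_t\,h_t^\top(z_t-u)\ \le\ 3\sqrt\Omega\cdot\frac{L\sqrt{2D}\,\ln T}{\sqrt T}. \tag{4}
$$

The maximum in (4) lies inside the probability, so the comparator may depend on the whole run. The proof uses the potential

$$
\Phi_t=\max_{u\in Z}V_t(u),\qquad
V_t(u)=\sum_{s<t}\alpha_sh_s^\top(z_s-u)+B(u,z_t)-2B(u,z_1). \tag{5}
$$

The first two terms of $V_t$ form the usual Lyapunov function for a fixed comparator $u$. The last term costs at most $2D$ and makes $V_t$ strongly concave. As a result, letting the maximizer react to the next gradient increases the potential by only $O(\alpha_t^2L^2)$.

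## 3. $\epsilon$-Stochastic and Bandit Mirror Descent for DRF

We now recall the two updates and state their joint guarantee. Fix $\Omega\ge1$, $\rho>0$, and $\delta\in(0,1)$. Each $\mathcal P^i$ is the modified $\chi^2$-divergence set

$$
\mathcal P_{\delta,n,\rho}=\Big\{p\in\mathbb R^n:\ p\ge\tfrac\delta n\mathbf 1,\ \ \tfrac12\|np-\mathbf 1\|_2^2\le\rho\Big\}.
$$

Its elements need not sum to one, so the updates are rescaled by the mass $\sigma^i_t=\mathbf 1^\top p^i_t$. Write $C_g=1+\sqrt{2\rho/n}$ and $f^i_t(x)=(p^i_t)^\top\mathbf F^i(x)$.

The run starts at any $(x_1,p_1)\in X\times\mathcal P$. Iteration $t$ computes $(x_{t+1},p_{t+1})$ from $(x_t,p_t)$, drawing all its indices independently given the past. For the analysis we also carry out iteration $T$, which does not affect the regrets.

### 3.1. $\epsilon$-Stochastic Mirror Descent

For each $i$, draw $K$ indices from $p^i_t/\sigma^i_t$, and let $\hat f^i_t(x)$ be the average of $\sigma^i_tF^i_r(x)$ over the drawn indices $r$. Choose $\hat\imath_t\in\operatorname{argmax}_i\hat f^i_t(x_t)$ by a fixed rule. Then draw a new index $r$ from $p^{\hat\imath_t}_t/\sigma^{\hat\imath_t}_t$, take $g_{x,t}\in\sigma^{\hat\imath_t}_t\,\partial F^{\hat\imath_t}_r(x_t)$, and set

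$$
x_{t+1}=\operatorname*{argmin}_{x\in X}\big\{\alpha_{x,t}\,g_{x,t}^\top x+B_{\psi_x}(x,x_t)\big\},\qquad
\alpha_{x,t}=\frac1{C_gG}\sqrt{\frac{D_x}{\Omega t}} . \tag{6}
$$

**Definition 1 (Approximation Condition).** Given $\epsilon>0$, $C_K\ge0$, and $\nu_1\in(0,1)$, the approximation condition holds if the event

$$
E=\Big\{\,|\hat f^i_t(x_t)-f^i_t(x_t)|\le \tfrac12C_K\epsilon\ \text{ for all } i\in[m],\ t\in[T]\Big\}
$$

has probability at least $1-\nu_1$.

Im and Grigas require the same accuracy at every $x\in X$, so their condition implies this one.

### 3.2. Bandit Mirror Descent

For each $i$, draw an index $r$ from $p^i_t/\sigma^i_t$ and form $g^i_{p,t}=\big(\sigma^i_tF^i_r(x_t)/p_t^{i,(r)}\big)e_r$. With $\Pi$ denoting Euclidean projection onto $\mathcal P_{\delta,n,\rho}$, set

$$
p^i_{t+1}=\Pi\big(p^i_t+\alpha^i_{p,t}\,g^i_{p,t}\big),\qquad
\alpha^i_{p,t}=\frac{2\delta}{C_gM^in^2}\sqrt{\frac{\rho}{\Omega t}} . \tag{7}
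$$

### 3.3. Convergence under the $\chi^2$-Divergence Set

**Theorem 1.** *Let $T\ge2$, let $\{x_t,p_t\}$ be generated by (6) and (7), and suppose that the approximation condition holds. Define*

$$
\mathcal R_x(T)=\frac{C_gG\sqrt{2D_x}\,\ln T}{\sqrt T},\qquad
\mathcal R^i_p(T)=\frac{2C_gM^i\sqrt{2\rho}\,\ln T}{\delta\sqrt T}.
$$

*Then*

$$
\mathbb P\Big\{\epsilon^\bullet+\epsilon^\circ\le3\sqrt\Omega\Big(\mathcal R_x(T)+\max_{i\in[m]}\mathcal R^i_p(T)\Big)+C_K\epsilon\Big\}\ \ge\ 1-(m+1)e^{-\Omega}-\nu_1 .
$$

Theorem 5 of Im and Grigas asserts the same event with probability at least $1-4me^{-\Omega}-\nu_1$. It follows because $m+1\le4m$.

**Remark 1 (The Case $T=1$).** The restriction $T\ge2$ is implicit in the original statement and cannot be dropped. Take $m=1$, $X=[0,1]$, $F^1_r(x)=x$, $x_1=1$, and $p^1_1=\mathbf 1/n$. The estimates $\hat f^1_1$ are then exact. At $T=1$ we have $\epsilon^\bullet+\epsilon^\circ\ge1$, while the bound equals $C_K\epsilon$, which can be arbitrarily small.

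**Remark 2 (Early Termination).** Inequality (11) below shows that $\exp\big(\Omega\Phi_t/D-\frac72\Omega\sum_{s<t}1/s\big)$ is a nonnegative supermartingale starting at 1. By the inequality of Ville (1939), such a process ever exceeds $e^{\Omega}$ with probability at most $e^{-\Omega}$. Using this in place of Markov's inequality gives Theorem 1 at all horizons $2,\dots,T$ simultaneously, each with its own weights, with no loss in probability.

## 4. Conclusion

The guarantee of Im and Grigas follows from a one-step inequality for the potential (5), applied to each of the $m+1$ blocks of variables. The ambiguity set enters only through its diameter, its total mass, and the bound on the gradient estimator. The same proof therefore applies to other convex ambiguity sets for which these three quantities are controlled.

## Appendix A: Proofs for Sections 2 and 3

We use three elementary facts.

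**(a)** If $f-\psi$ is affine and $v$ minimizes $f$ on $Z$, then $f(u)\ge f(v)+B(u,v)$ for all $u\in Z$. Indeed, the two sides differ by $\nabla f(v)^\top(u-v)\ge0$.

**(b)** For any vector $a$ and $u,v\in Z$, we have $a^\top(u-v)-B(u,v)\le\frac12\|a\|_*^2$. This follows from (2) and $\|a\|_*\|u-v\|\le\frac12\|a\|_*^2+\frac12\|u-v\|^2$.

**(c)** If a random variable satisfies $|Y|\le b$, then $\mathbb E\,e^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2b^2/2}$ for all real $\lambda$, and likewise for conditional expectations. This is the lemma of Hoeffding (1963).

### A.1. Proof for Proposition 1

Since $\|h_t\|_*\le L$, the left side of (4) is at most $L\sqrt{2D}$ by (2). This settles $2\le T\le16$, where $\sqrt T\le3\ln T$: use $2<3\ln2$ for $T\le4$ and $4<3\ln4$ for $T\ge4$. Assume from now on that $T\ge16$.

*One step.* Let $V_t$ and $\Phi_t$ be as in (5), so that $\Phi_1=0$. The function $-V_t$ equals $\psi$ plus an affine function determined by $\mathcal F_t$. Hence $V_t$ has a unique maximizer $u_t$, which is $\mathcal F_t$-measurable, and (a) gives

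$$
V_t(u)\le\Phi_t-B(u,u_t)\qquad\text{for all }u\in Z. \tag{8}
$$

Applying (a) to the update (3), and then (b) with $a=-\alpha_tg_t$, gives the standard mirror descent inequality

$$
\begin{aligned}
B(u,z_{t+1})-B(u,z_t)&\le\alpha_tg_t^\top(u-z_{t+1})-B(z_{t+1},z_t)\\
&\le\alpha_tg_t^\top(u-z_t)+\tfrac12\alpha_t^2L^2 .
\end{aligned} \tag{9}
$$

By (8) and (9), followed by (b) with $a=\alpha_t(g_t-h_t)$ and $\|a\|_*\le2\alpha_tL$,

$$
\begin{aligned}
V_{t+1}(u)&=V_t(u)-\alpha_th_t^\top(u-z_t)+B(u,z_{t+1})-B(u,z_t)\\
&\le\Phi_t-B(u,u_t)+\alpha_t(g_t-h_t)^\top(u-z_t)+\tfrac12\alpha_t^2L^2\\
&\le\Phi_t+\alpha_t(g_t-h_t)^\top(u_t-z_t)+\tfrac52\alpha_t^2L^2 .
\end{aligned} \tag{10}
$$

The last line does not involve $u$, so it bounds $\Phi_{t+1}$.

*Exponential moment.* The middle term of that line is $Y_t-\mathbb E[Y_t\mid\mathcal F_t]$, where $Y_t=\alpha_tg_t^\top(u_t-z_t)$ satisfies $|Y_t|\le\alpha_tL\sqrt{2D}$. Take $\lambda=\Omega/D$, so that $\lambda\alpha_t^2L^2=1/t$. By (c) and $\Omega\ge1$,

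$$
\mathbb E\big[e^{\lambda\Phi_{t+1}}\mid\mathcal F_t\big]\le\exp\Big(\lambda\Phi_t+\frac\Omega t+\frac5{2t}\Big)\le\exp\Big(\lambda\Phi_t+\frac{7\Omega}{2t}\Big). \tag{11}
$$

Therefore $\mathbb E\,e^{\lambda\Phi_{T+1}}\le\exp\big(\frac72\Omega(1+\ln T)\big)$. By Markov's inequality, $\Phi_{T+1}\le D\big(\frac92+\frac72\ln T\big)$ with probability at least $1-e^{-\Omega}$. On this event, (5) and (2) give

$$
\max_{u\in Z}\sum_{t=1}^T\alpha_th_t^\top(z_t-u)\le\Phi_{T+1}+2D\le D\big(\tfrac{13}2+\tfrac72\ln T\big)\le6D\ln T,
$$

where the last step uses $\frac52\ln16>\frac{13}2$. Finally, $\sum_{t=1}^T\alpha_t\ge\alpha_1(2\sqrt T-2)\ge\frac32\alpha_1\sqrt T$. Dividing by this sum bounds the left side of (4) by $4L\sqrt{D\Omega}\,\ln T/\sqrt T$, and $4<3\sqrt2$. ∎

### A.2. Proof for Theorem 1

Let $\mathcal F_t$ be generated by all draws of iterations $1,\dots,t-1$, together with the draws that define $\hat f^1_t,\dots,\hat f^m_t$. Then $x_t$, $p_t$, and $\hat\imath_t$ are $\mathcal F_t$-measurable, and the gradient indices of iteration $t$ have their stated distributions given $\mathcal F_t$.

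Every $p\in\mathcal P_{\delta,n,\rho}$ satisfies $\|p-\mathbf 1/n\|_2\le\sqrt{2\rho}/n$. The Cauchy–Schwarz and triangle inequalities then give $\mathbf 1^\top p\le C_g$ and $\frac12\|p-q\|_2^2\le4\rho/n^2$ on this set.

*Distribution parameters.* The update (7) is (3) with

$$
Z=\mathcal P_{\delta,n,\rho},\qquad\psi=\tfrac12\|\cdot\|_2^2,\qquad g_t=-g^i_{p,t},\qquad D=\frac{4\rho}{n^2},\qquad L=\frac{C_gM^in}{\delta}.
$$

Here $\|g_t\|_2\le L$ because $p_t^{i,(r)}\ge\delta/n$. Averaging over $r$ gives $h_t=-\mathbf F^i(x_t)$, so the left side of (4) equals $\epsilon^i$. Thus, for each $i$, with probability at least $1-e^{-\Omega}$,

$$
\epsilon^i\le3\sqrt\Omega\,\mathcal R^i_p(T). \tag{12}
$$

*Decision variables.* The update (6) is (3) with $Z=X$, $\psi=\psi_x$, $g_t=g_{x,t}$, $D=D_x$, and $L=C_gG$. Averaging over $r$ gives $h_t\in\partial f^{\hat\imath_t}_t(x_t)$. On the event $E$,

$$
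\phi(x_t,p_t)=\max_{i\in[m]}f^i_t(x_t)\le\hat f^{\hat\imath_t}_t(x_t)+\tfrac12C_K\epsilon\le f^{\hat\imath_t}_t(x_t)+C_K\epsilon .
$$

Since $\phi(u,p_t)\ge f^{\hat\imath_t}_t(u)\ge f^{\hat\imath_t}_t(x_t)+h_t^\top(u-x_t)$, it follows on $E$ that

$$
\phi(x_t,p_t)-\phi(u,p_t)\le h_t^\top(x_t-u)+C_K\epsilon\qquad\text{for all }u\in X,\ t\in[T].
$$

Hence, whenever $E$ occurs and (4) holds for this block,

$$
\epsilon^\bullet\le3\sqrt\Omega\,\mathcal R_x(T)+C_K\epsilon . \tag{13}
$$

By a union bound, $E$ and all $m+1$ instances of (4) hold together with probability at least $1-(m+1)e^{-\Omega}-\nu_1$. Adding (13) to the maximum of (12) over $i$ completes the proof. ∎
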